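# A Short Proof of the Regret Bound for GP-UCRL in Kernelized Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the frequentist regret bound of Chowdhury and Gopalan for GP-UCRL in episodic Markov decision processes (MDPs) whose mean rewards and transitions lie in reproducing kernel Hilbert spaces. We give a short, self-contained proof for the same algorithm and confidence sets, with slightly smaller constants. All the required facts about kernel regression come from one Gram–Schmidt orthogonalization. The confidence band is Bessel's inequality, and the cost of updating only between episodes follows from Pythagoras' theorem. All the required concentration comes from one scalar supermartingale. The proof uses no self-normalized vector inequality, covariance operator or matrix inversion identity.

## 1 INTRODUCTION

An online reinforcement learning agent must earn reward while it is still discovering how its environment behaves. When states and actions are continuous, it has to generalize from the points it has visited to those it has not. Kernels provide a nonparametric model of this generalization.

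Chowdhury and Gopalan (2019), cited below as CG, introduced the optimistic algorithm GP-UCRL for this setting. Their main theorem bounds its regret in terms of the maximum information gains of the reward and transition kernels. The proof passes through nine lemmas. The deepest one, a confidence bound for kernel regression with adaptively chosen inputs, is imported from Durand et al. (2018).

This paper proves the theorem, including that confidence bound, from two short lemmas. The idea is to give each noise variable its own coordinate, so that the unknown function and the noise form a single vector. The observations are then exact inner products with this vector, and regression becomes orthogonal projection.

### Overview of Main Results

**Result 1 (Regret of GP-UCRL, informal).** *Theorem 1 of CG holds with its constant $2e$ replaced by $4$ and its last term halved.*

The main step of the proof involves no probability. Write $\mu_t,\sigma_t^2$ for the posterior mean and variance, with regularizer $\lambda$, after observing $y_j=f(x_j)+\epsilon_j$ for $j\le t$.

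**Result 2 (Prediction errors obey Bessel's inequality, informal).** *For any data and any point $x$,*
$$
\frac{(f(x)-\mu_t(x))^2}{\sigma_t^2(x)}+\sum_{j\le t}\frac{(y_j-\mu_{j-1}(x_j))^2}{\lambda+\sigma_{j-1}^2(x_j)}\;\le\;\|f\|_k^2+\frac1\lambda\sum_{j\le t}\epsilon_j^2 .
$$

Neither sum involves $x$. A confidence band over the whole domain therefore follows from a tail bound on one real-valued process, the difference of the two sums.

**Related Work.** Confidence bounds of this kind usually rest on the method of mixtures (Robbins, 1970; Abbasi-Yadkori et al., 2011). It has been extended to kernels by mixing over a Gaussian process (Abbasi-Yadkori, 2012; Chowdhury and Gopalan, 2017; Durand et al., 2018) and by finite-dimensional truncation (Whitehouse et al., 2023).

The closest works are Maran and Szepesvári (2026, Lemma C.2) and Flynn and Reeb (2025). The former verify the supermartingale property of an operator-normalized process with one scalar Gaussian per step. Our Lemma 1 uses that device without the operator. The latter obtain, by a multivariate Gaussian integral, the same supermartingale and confidence radius that our two lemmas produce.

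Orthogonalizing observations is the classical innovations method (Kailath, 1968). Result 2 can also be assembled from two known results: the bound of Golomb and Weinberger (1959), in the noisy form of Lahr et al. (2025, Lemma 1), and the identity of Zhdanov and Kalnishkan (2013). The link between posterior variances and information gain is due to Srinivas et al. (2010). Delayed updates have been handled by variance ratios (CG; Calandriello et al., 2020) and by a determinant–trace inequality (Kakade et al., 2020). Our optimism and telescoping steps are the standard ones (Jaksch et al., 2010; Osband et al., 2013; Osband and Van Roy, 2014).

Our contribution is the derivation: one orthogonal family replaces the separate computations behind the confidence band, the information gain and the delayed variances.

## 2 PROBLEM STATEMENT

We work in the model of CG. An MDP $M$ has states $\mathcal S\subset\mathbb R^m$, actions $\mathcal A\subset\mathbb R^n$ and horizon $H$. At $z=(s,a)\in\mathcal Z:=\mathcal S\times\mathcal A$, its reward and next state have laws $R_M(z)$ and $P_M(z)$, with means $\overline R_M(z)$ and $\overline P_M(z)$. The value of a policy $\pi:\mathcal S\times\{1,\dots,H\}\to\mathcal A$ is its expected remaining reward. Thus $V^M_{\pi,H+1}=0$ and
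$$
V^M_{\pi,h}(s)=\overline R_M(z)+\mathbb E_{s'\sim P_M(z)}\big[V^M_{\pi,h+1}(s')\big],\qquad z=(s,\pi(s,h)). \tag{1}
$$
Let $\pi_M$ be a policy that is optimal for $M$ at every state and period. For a distribution $\varphi$ on $\mathcal S$ with mean $\overline\varphi$, put $U_h^M(\varphi):=\mathbb E_{s'\sim\varphi}[V^M_{\pi_M,h+1}(s')]$. The true MDP is $M_\star$, and a subscript $\star$ refers to it.

**Assumption (A1).** Each MDP $M$ under consideration has a constant $L_M$ such that, for all $h$ and all next-state distributions $\varphi_1,\varphi_2$ on $\mathcal S$,
$$
|U_h^M(\varphi_1)-U_h^M(\varphi_2)|\le L_M\|\overline\varphi_1-\overline\varphi_2\|_2 .
$$
A bound $L\ge L_{M_\star}$ is known.

**Regret.** Episode $l$ starts from a fixed state $s_{l,1}$, and the agent follows a policy $\pi_l$ chosen from the earlier episodes. At $z_{l,h}=(s_{l,h},\pi_l(s_{l,h},h))$ it observes
$$
r_{l,h}=\overline R_\star(z_{l,h})+\epsilon_{R,l,h},\qquad s_{l,h+1}=\overline P_\star(z_{l,h})+\epsilon_{P,l,h}.
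$$
After $T=\tau H$ steps,
$$
\mathrm{Regret}(T):=\sum_{l=1}^{\tau}\Big(V^{M_\star}_{\pi_\star,1}(s_{l,1})-V^{M_\star}_{\pi_l,1}(s_{l,1})\Big).
$$

**Notations.** $D<\infty$ is the Euclidean diameter of $\mathcal S$. We regard $\overline P_\star$ as a real function on $\tilde{\mathcal Z}:=\mathcal Z\times\{1,\dots,m\}$, whose second argument selects a coordinate. The reproducing kernel Hilbert space of a kernel $k$ is $\mathcal H_k$, with norm $\|\cdot\|_k$.

## 3 ALGORITHM

### 3.1 Representing Uncertainty

Take a positive semidefinite kernel $k$ on a set $\mathcal X$, a regularizer $\lambda>0$ and data $(x_j,y_j)_{j\le t}$. Put $K_t=[k(x_i,x_j)]_{i,j\le t}$, $k_t(x)=[k(x_j,x)]_{j\le t}$ and $Y_t=[y_j]_{j\le t}$. The posterior mean and variance are
$$
\mu_t(x)=k_t(x)^T(K_t+\lambda I)^{-1}Y_t,\qquad \sigma_t^2(x)=k(x,x)-k_t(x)^T(K_t+\lambda I)^{-1}k_t(x), \tag{2}
$$
with $\mu_0=0$ and $\sigma_0^2(x)=k(x,x)$.

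GP-UCRL runs two such regressions, each with its data listed in lexicographic order of the indices.

| Regression | $\mathcal X$ | $k$ | Target $f$ | Inputs | Outputs | $\lambda$ |
|---|---|---|---|---|---|---|
| Rewards | $\mathcal Z$ | $k_R$ | $\overline R_\star$ | $z_{l,h}$ | $r_{l,h}$ | $H$ |
| Transitions | $\tilde{\mathcal Z}$ | $k_P$ | $\overline P_\star$ | $(z_{l,h},i)$ | $s_{l,h+1}(i)$ | $mH$ |

In both cases, an episode supplies exactly $\lambda$ observations. We write $\mu_{R,l},\sigma_{R,l}$ and $\mu_{P,l},\sigma_{P,l}$ for (2) after $l$ episodes, that is, at $t=l\lambda$. The vectors $\mu_{P,l}(z),\sigma_{P,l}(z)\in\mathbb R^m$ collect the values at $(z,1),\dots,(z,m)$.

### 3.2 GP-UCRL Algorithm

In episode $l$, with the widths $\beta_{R,l},\beta_{P,l}$ of Section 4.2, the algorithm does the following.

1. Form the set $\mathcal M_l$ of MDPs $M$ with $L_M\le L$ such that, for every $z\in\mathcal Z$,
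$$
\begin{aligned}
|\overline R_M(z)-\mu_{R,l-1}(z)|&\le\beta_{R,l}\,\sigma_{R,l-1}(z),\\
\|\overline P_M(z)-\mu_{P,l-1}(z)\|_2&\le\beta_{P,l}\,\|\sigma_{P,l-1}(z)\|_2 .
\end{aligned}\tag{3}
$$
2. Choose $M_l\in\mathcal M_l$ to maximize $V^M_{\pi_M,1}(s_{l,1})$.
3. Play $\pi_l=\pi_{M_l}$ for the whole episode, then update both regressions.

As in CG (Lemmas 7 and 9), the maximizer is taken to exist as a measurable function of the history, and $\pi_l$ is its optimal policy. If $\mathcal M_l$ is empty, any policy may be played.

## 4 MAIN RESULTS

This section states the theorem and outlines the argument. The full proof is in the appendices.

### 4.1 Preliminaries and assumptions

**Maximum Information Gain (MIG).** For a regression as in Section 3.1, let
$$
\gamma_t:=\sup_{x_1,\dots,x_t\in\mathcal X}\tfrac12\ln\det(I+\lambda^{-1}K_t),\qquad\gamma_0:=0 .
$$
This is the most information that $t$ observations with $\mathcal N(0,\lambda)$ noise can carry about a Gaussian process with covariance $k$, and it is nondecreasing in $t$. Inputs may repeat, as they do along the trajectories to which CG apply the definition. We write $\gamma_t(R)$ and $\gamma_t(P)$ for the two regressions. Any nondecreasing upper bounds can be used in their place.

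**Regularity assumptions (A2).** We have $\overline R_\star\in\mathcal H_{k_R}$ and $\overline P_\star\in\mathcal H_{k_P}$, with norms at most known constants $B_R$ and $B_P$.

**Noise assumptions (A3).** Call $\epsilon$ *$\rho$-sub-Gaussian given $\mathcal F$* if $\mathbb E[e^{\theta\epsilon}\mid\mathcal F]\le e^{\theta^2\rho^2/2}$ for all real $\theta$.

- Given the state–action pairs up to $z_{l,h}$ and the earlier reward noises, $\epsilon_{R,l,h}$ is $\sigma_R$-sub-Gaussian.
- Given the same pairs and the earlier transition noises, the coordinates of $\epsilon_{P,l,h}$ are independent and $\sigma_P$-sub-Gaussian.

Independence is used exactly as in CG (Lemma 10): each coordinate stays sub-Gaussian after the preceding ones are revealed. CG also write down an identity-covariance condition, which we do not use.

### 4.2 Regret Bound for GP-UCRL in Kernelized MDPs

**Choice of confidence sets.** For $\delta\in(0,1]$, the widths are those of CG:
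$$
\begin{aligned}
\beta_{R,l}&=B_R+\frac{\sigma_R}{\sqrt H}\sqrt{2\big(\ln(3/\delta)+\gamma_{(l-1)H}(R)\big)},\\
\beta_{P,l}&=B_P+\frac{\sigma_P}{\sqrt{mH}}\sqrt{2\big(\ln(3/\delta)+\gamma_{m(l-1)H}(P)\big)}.
\end{aligned}
$$

**Theorem 1 (Frequentist regret bound for GP-UCRL).** *Assume (A1)–(A3), and suppose that $k_R$ and $k_P$ are at most $1$ on the diagonal. Fix $T=\tau H$ and $\delta\in(0,1]$. With probability at least $1-\delta$,*
$$
\mathrm{Regret}(T)\le2\beta_{R,\tau}\sqrt{4H\gamma_T(R)T}+2L\beta_{P,\tau}\sqrt{4mH\gamma_{mT}(P)T}+\tfrac12(LD+2B_RH)\sqrt{2T\ln(3/\delta)} .
$$

**Interpretation of the bound.** Theorem 1 of CG is this statement with $2e$ in place of each $4$ and without the factor $\frac12$. Since $4<2e$, it follows at once. (At $\delta=0$ their statement is vacuous.)

**Proof Sketch for Theorem 1.**

(a) One orthogonalization gives Result 2. It also shows that the variances at the visited points, computed at the start of each episode, sum to at most $4\lambda\gamma_t$ (Lemma 2).

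(b) A scalar supermartingale controls the difference of the two sums in Result 2 (Lemma 1). Hence, with high probability, $M_\star\in\mathcal M_l$ for every $l$.

(c) By optimism and (1), the regret is then at most the sum of the confidence widths along the trajectory, plus a martingale. Step (a) bounds the widths, and Lemma 1 bounds the martingale.

**Comparison with earlier proofs.** The shortest earlier route we know combines the confidence argument of Maran and Szepesvári (2026) with the episodic potential argument of Kakade et al. (2020). It works with the operator $\lambda I+\sum_jk(x_j,\cdot)\otimes k(x_j,\cdot)$ on $\mathcal H_k$.

| Task | Earlier route | This paper |
|---|---|---|
| Supermartingale | Rank-one update of the inverse operator, then a scalar mixture | The scalar mixture alone |
| Confidence band | Convert (2) to operator form, split the error into bias and noise, and bound each part | Bessel's inequality |
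| Delayed variances | Block determinant update and a determinant–trace inequality | Pythagoras' theorem for the same vectors |
| Martingale in the regret | A separate appeal to Azuma's inequality | The same scalar lemma, with Hoeffding's lemma |

## 5 DISCUSSION

The regret bound for GP-UCRL rests on a geometric lemma that holds for every noise sequence and a probabilistic lemma that does not mention kernels. Since the regularizer equals the number of observations per episode in both regressions, one argument covers rewards and transitions.

The order of the bound is unchanged. Hu and Simchi-Levi (2026) show that confidence widths of this form cannot be improved in order, in the worst case over kernels and adaptive designs. We have not treated the separate Bayesian theorems of CG.

## Appendix A: PRELIMINARIES

We quote two classical facts from probability.

- **Ville's inequality** (Ville, 1939). A nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
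- **Hoeffding's lemma** (Hoeffding, 1963). A centered random variable with values in an interval of length $C$ is $C/2$-sub-Gaussian. The same holds conditionally.

For real sequences $\epsilon_j$, $d_j$ and $u_j\ge0$, define
$$
W_t:=\sum_{j\le t}\Big(\epsilon_j^2-\frac{(\epsilon_j+d_j)^2}{1+u_j}\Big),\qquad \Gamma_t:=\frac12\sum_{j\le t}\ln(1+u_j). \tag{4}
$$

### A.1 A Scalar Tail Bound

**Lemma 1 (Noise cannot be predicted).** *Let $(\mathcal F_j)_{j\ge0}$ be a filtration. Suppose that $\epsilon_j$ is $\mathcal F_j$-measurable and $\rho$-sub-Gaussian given $\mathcal F_{j-1}$, and that $d_j$ and $u_j\ge0$ are $\mathcal F_{j-1}$-measurable. For $\delta\in(0,1]$, with probability at least $1-\delta$,*
$$
W_t\le2\rho^2\big(\ln(1/\delta)+\Gamma_t\big)\quad\text{for all }t\ge0 .
$$

*Proof.* If $\rho=0$, the noise vanishes almost surely and $W_t\le0$. Otherwise, divide $\epsilon_j$ and $d_j$ by $\rho$ to reduce to $\rho=1$.

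Let $p$ be the standard normal density and let $\theta\sim\mathcal N(-d,u)$. By convolution, $\epsilon\mapsto\mathbb E_\theta[p(\epsilon-\theta)]$ is the density of $\mathcal N(-d,1+u)$. Dividing by $p(\epsilon)$ gives
$$
\mathbb E_\theta\big[e^{\theta\epsilon-\theta^2/2}\big]=\frac1{\sqrt{1+u}}\exp\Big(\frac{\epsilon^2}2-\frac{(\epsilon+d)^2}{2(1+u)}\Big).
$$
Substitute $(\epsilon,d,u)=(\epsilon_j,d_j,u_j)$. Given $\mathcal F_{j-1}$, the left side has mean at most $1$, by Tonelli's theorem and sub-Gaussianity. The product of the right sides over $j\le t$ is $\exp(W_t/2-\Gamma_t)$. This is therefore a nonnegative supermartingale started at $1$, and Ville's inequality gives the claim. ∎

### A.2 The Geometry of Kernel Regression

**Lemma 2 (One orthogonalization).** *In Section 3.1, let $k(x,x)\le1$ for all $x$, and let $\lambda$ be a positive integer. Let $y_j=f(x_j)+\epsilon_j$, where $f\in\mathcal H_k$ and the $x_j,\epsilon_j$ are arbitrary. In (4), take*
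$$
d_j=f(x_j)-\mu_{j-1}(x_j),\qquad u_j=\sigma_{j-1}^2(x_j)/\lambda .
$$
*Then, for every $t\ge0$:*

*(a) $\Gamma_t\le\gamma_t$.*

*(b) $(f(x)-\mu_t(x))^2\le\big(\|f\|_k^2+W_t/\lambda\big)\,\sigma_t^2(x)$ for all $x\in\mathcal X$.*

*(c) $\sum_{j\le t}\sigma^2_{b(j)}(x_j)\le4\lambda\gamma_t$, where $b(j)$ is the largest multiple of $\lambda$ strictly below $j$.*

*Proof.* Work in the orthogonal sum $\mathcal H_k\oplus\mathbb R^t$, with $e_1,\dots,e_t$ the standard basis of $\mathbb R^t$. Put
$$
\psi_0(x)=k(x,\cdot),\qquad v_j=\psi_0(x_j)+\sqrt\lambda\,e_j,\qquad w=f+\frac1{\sqrt\lambda}\sum_{j\le t}\epsilon_je_j .
$$
The $v_j$ have Gram matrix $K_t+\lambda I$. Also $\langle w,v_j\rangle=y_j$ and $\langle w,\psi_0(x)\rangle=f(x)$.

Let $\psi_j(x)$ be the component of $\psi_0(x)$ orthogonal to $v_1,\dots,v_j$. The normal equations give $\psi_j(x)=\psi_0(x)-\sum_{i\le j}c_iv_i$ with $c=(K_j+\lambda I)^{-1}k_j(x)$. Taking inner products with $\psi_0(x)$ and with $w$, and comparing with (2), we get
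$$
\|\psi_j(x)\|^2=\sigma_j^2(x),\qquad\langle w,\psi_j(x)\rangle=f(x)-\mu_j(x). \tag{5}
$$
Since $e_j$ is orthogonal to $\mathcal H_k$ and to $v_1,\dots,v_{j-1}$, unnormalized Gram–Schmidt turns $v_j$ into $q_j=\psi_{j-1}(x_j)+\sqrt\lambda\,e_j$. By (5),
$$
\|q_j\|^2=\lambda(1+u_j),\qquad\langle w,q_j\rangle=\epsilon_j+d_j . \tag{6}
$$

(a) Gram–Schmidt preserves the Gram determinant, so $\det(K_t+\lambda I)=\prod_{j\le t}\lambda(1+u_j)$. Hence $\Gamma_t=\frac12\ln\det(I+\lambda^{-1}K_t)\le\gamma_t$.

(b) If $\psi_t(x)=0$, both sides vanish by (5). Otherwise, apply Bessel's inequality to $w$ and the orthogonal vectors $q_1,\dots,q_t,\psi_t(x)$. By (5) and (6), it reads
$$
\sum_{j\le t}\frac{(\epsilon_j+d_j)^2}{\lambda(1+u_j)}+\frac{(f(x)-\mu_t(x))^2}{\sigma_t^2(x)}\le\|w\|^2=\|f\|_k^2+\frac1\lambda\sum_{j\le t}\epsilon_j^2 .
$$
This is Result 2, and it rearranges to (b).

(c) Put $g_j=u_j/(1+u_j)$, so that $g_j\le\ln(1+u_j)$. By Pythagoras' theorem, Cauchy–Schwarz and $\|\psi_0(x)\|\le1$, observation $i$ lowers the variance at any point by at most $g_i$:
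$$
\sigma_{i-1}^2(x)-\sigma_i^2(x)=\frac{\langle\psi_0(x),q_i\rangle^2}{\|q_i\|^2}=\frac{\langle\psi_0(x),\psi_{i-1}(x_i)\rangle^2}{\lambda(1+u_i)}\le g_i .
$$
Since $\lambda u_j\le1$, we also have $\sigma_{j-1}^2(x_j)=\lambda(1+u_j)g_j\le(\lambda+1)g_j$. Therefore
$$
\sigma_{b(j)}^2(x_j)\le(\lambda+1)g_j+\sum_{b(j)<i<j}g_i .
$$
Each $i$ occurs in the last sum for at most $\lambda-1$ values of $j$. Summing over $j\le t$ gives at most $2\lambda\sum_{j\le t}g_j\le4\lambda\Gamma_t\le4\lambda\gamma_t$. ∎

## Appendix B: ANALYSIS OF GP-UCRL IN KERNELIZED MDPs

### B.1 Frequentist Regret Bound: Proof of Theorem 1

**Step 1: The true MDP is plausible.** Consider either regression of Section 3.1, with $(B,\rho)=(B_R,\sigma_R)$ or $(B_P,\sigma_P)$. Let $\mathcal F_j$ be generated by $x_1,\epsilon_1,\dots,x_j,\epsilon_j,x_{j+1}$. By (A3), $\epsilon_j$ is $\rho$-sub-Gaussian given $\mathcal F_{j-1}$. The quantities $d_j,u_j$ of Lemma 2 are $\mathcal F_{j-1}$-measurable.

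Lemma 1 and Lemma 2(a),(b) show that, with probability at least $1-\delta/3$, for all $t$ and $x$,
$$
|f(x)-\mu_t(x)|\le\sqrt{B^2+\frac{2\rho^2}{\lambda}\big(\ln(3/\delta)+\gamma_t\big)}\;\sigma_t(x).
$$
At $t=(l-1)\lambda$, the square root is at most $\beta_{R,l}$ or $\beta_{P,l}$, respectively, because $\sqrt{a+b}\le\sqrt a+\sqrt b$. For the transitions, square the inequality and sum over the $m$ coordinates. This gives both conditions in (3). Since $L_{M_\star}\le L$, with probability at least $1-2\delta/3$,
$$
M_\star\in\mathcal M_l\quad\text{for all }l. \tag{7}
$$

**Step 2: The martingale term.** Let $G_{l,h}=V^{M_l}_{\pi_l,h}-V^{M_\star}_{\pi_l,h}$, with $G_{l,h}=0$ if $\mathcal M_l$ is empty. Put
$$
\Delta_{l,h}=\mathbb E_{s'\sim P_\star(z_{l,h})}\big[G_{l,h+1}(s')\big]-G_{l,h+1}(s_{l,h+1}).
$$
By (A1) applied to point masses, any two values of $V^{M_l}_{\pi_l,h+1}$ differ by at most $LD$. Also $|V^{M_\star}_{\pi_l,h+1}|\le B_RH$, because $|\overline R_\star(z)|\le B_R\sqrt{k_R(z,z)}\le B_R$. So, given the history up to $z_{l,h}$, the variable $\Delta_{l,h}$ is centered and lies in an interval of length $C:=LD+2B_RH$. By Hoeffding's lemma it is conditionally $C/2$-sub-Gaussian.

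Apply Lemma 1 to this sequence with $u_j=0$ and $d_j=-\eta$, where $\eta=C\sqrt{\ln(3/\delta)/(2T)}$. Summing over $l\le\tau$ and $h\le H$, with probability at least $1-\delta/3$,
$$
2\eta\sum_{l,h}\Delta_{l,h}-T\eta^2\le\frac{C^2}{2}\ln(3/\delta)=T\eta^2 .
$$
Hence
$$
\sum_{l,h}\Delta_{l,h}\le T\eta=\tfrac12C\sqrt{2T\ln(3/\delta)} . \tag{8}
$$
(If $C=0$, every $\Delta_{l,h}$ vanishes and (8) is immediate.)

**Step 3: Telescoping.** With probability at least $1-\delta$, both (7) and (8) hold. We work on this event. By (7) and the choice of $M_l$, the regret of episode $l$ is at most $G_{l,1}(s_{l,1})$.

Write $z=z_{l,h}$, and subtract (1) for $M_\star$ from (1) for $M_l$, both under the policy $\pi_l=\pi_{M_l}$. This gives
$$
\begin{aligned}
G_{l,h}(s_{l,h})-G_{l,h+1}(s_{l,h+1})
&=\overline R_{M_l}(z)-\overline R_\star(z)+U_h^{M_l}\big(P_{M_l}(z)\big)-U_h^{M_l}\big(P_\star(z)\big)+\Delta_{l,h}\\
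&\le2\beta_{R,\tau}\,\sigma_{R,l-1}(z)+2L\beta_{P,\tau}\,\|\sigma_{P,l-1}(z)\|_2+\Delta_{l,h}.
\end{aligned}
$$
The inequality uses (A1), the conditions (3) for both $M_l$ and $M_\star$, and the fact that the widths are nondecreasing in $l$.

Sum over $h$ and $l$, recall that $G_{l,H+1}=0$, and apply Cauchy–Schwarz:
$$
\mathrm{Regret}(T)\le2\beta_{R,\tau}\sqrt{T\sum_{l,h}\sigma_{R,l-1}^2(z_{l,h})}+2L\beta_{P,\tau}\sqrt{T\sum_{l,h,i}\sigma_{P,l-1}^2(z_{l,h},i)}+\sum_{l,h}\Delta_{l,h}.
$$
In either regression, an observation $j$ from episode $l$ has $b(j)=(l-1)\lambda$. Lemma 2(c) therefore bounds the two sums of variances by $4H\gamma_T(R)$ and $4mH\gamma_{mT}(P)$. The last sum is bounded by (8), which completes the proof of Theorem 1. ∎
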